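# ENVELOPES OF A ONE-SIDED STATE CONSTRAINT AT A GAUSSIAN STATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawasaki showed that a one-sided state constraint on a connected compact set forms an envelope at every nontrivial state, in a direction built from that state. We ask what happens at a Gaussian state. For a continuous, nonconstant, stationary and isotropic Gaussian field on $R^d$, the answer is decided by the fourth spectral moment. If it is infinite, then for each continuous obstacle on a compact set, almost surely no Lipschitz direction gives an envelope. Moreover, along $k$ given Lipschitz directions ($k=1$ if $d=1$), the max-type function almost surely has a purely atomic Monge–Ampère measure. If the moment is finite and the obstacle is $C^2$, an envelope is almost surely formed whenever all maximizers are interior. Consequently, the geometrical adhesion model with such an initial potential puts all its mass into points exactly when the moment is infinite. We also exclude envelopes in Cameron–Martin directions for every continuous Gaussian process whose index set is purely unrectifiable in the canonical metric.

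## 1. Introduction

Our subject is the max-type function

$$S(x):=\max_{t\in T}\{x(t)-a(t)\},\qquad x\in C(T),\tag{1.1}$$

where $T$ is a compact metric space and $a\in C(T)$ is called the obstacle. The inequality $S(x)\le0$ is the one-sided state constraint $x(t)\le a(t)$. Although each function under the maximum is affine in $x$, the quantity

$$\overline S''(x;y):=\limsup_{\varepsilon\to+0}\frac{S(x+\varepsilon y)-S(x)-\varepsilon S'(x;y)}{\varepsilon^2}\tag{1.2}$$

can be positive. We then say that an *envelope* is formed at $x$ in the direction $y$.

Kawasaki (1997), who writes the constraint with the opposite sign, computed (1.2) and found a contrast. For finite $T$, the function $S$ is polyhedral and there is no envelope. For connected $T$, an envelope is formed at every feasible state that touches the obstacle without coinciding with it. His direction $2\sqrt{a-x}$ is in general merely continuous. This leaves open which picture is right at a typical state, in the Lipschitz or finite-energy directions used in variational problems. We study this question for a Gaussian state $X$. Feasibility plays no role, because adding a constant to $x$ does not change (1.2).

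To measure how close $S$ is to being polyhedral, take $y\in C(T)^k$ and put

$$s(\xi):=S(x+\xi\cdot y)\quad(\xi\in R^k),\qquad \mu(B):=\Big|\bigcup_{\xi\in B}\partial s(\xi)\Big|,\tag{1.3}$$

where $|\cdot|$ is Lebesgue measure. Thus $\mu$ is the Monge–Ampère measure of the convex function $s$, and $\mu=s''$ when $k=1$. For finite $T$ it is a finite sum of point masses. For the lines $2t\xi-t^2$, $0\le t\le1$, it has density $2$ on $[0,1]$.

For instance, the inviscid Burgers equation with initial velocity $-\nabla\Psi$ is solved at time $\theta>0$ by means of

$$s_\theta(\xi):=\max_{t\in R^d}\{\theta\Psi(t)-\tfrac12|t|^2+\xi\cdot t\}.\tag{1.4}$$

In the geometrical adhesion model of cosmology, $\Psi$ is Gaussian and the distribution of matter is defined as the Monge–Ampère measure of $s_\theta$. A priori, this measure can charge volumes, walls, filaments and points.

Our first aim is a result for general index sets. If $T$ is purely unrectifiable in the canonical metric of $X$, then almost surely no Cameron–Martin direction gives an envelope. Along each such direction, $s''$ is almost surely purely atomic (Theorem 3.1).

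Our second and main aim is the exact threshold for continuous, nonconstant, stationary isotropic fields on $R^d$ with spectral measure $\nu$. Suppose that

$$\int|\lambda|^4\,d\nu(\lambda)=\infty.\tag{1.5}$$

Then, for any compact $T\subset R^d$ and any continuous obstacle, almost surely no Lipschitz direction gives an envelope. For each Lipschitz $y$, the measure $\mu$ is almost surely purely atomic, provided that $k=1$ or $d\ge2$ (Theorem 5.3). No rate of divergence is required in (1.5), and the field may be of class $C^1$. If (1.5) fails and the obstacle is $C^2$, an envelope is almost surely formed whenever all maximizers are interior (Theorem 6.1).

The envelope term originates in Kawasaki (1988a) (1988b). Second derivatives of convex functions on infinite-dimensional spaces with a measure were studied by Bogachev and Goldys (2006). The closest predecessor of Theorem 3.1 is Trevisan (2013), who proved that the second Malliavin derivative of the Brownian maximum is a measure carried by paths with two maximizers. For (1.4) with $d=1$ and potentials derived from Brownian or fractional Brownian motion, information much finer than atomicity is available; see Groeneboom (1989), Sinai (1992), Bertoin (1998) and Molchan (2017). For $d\ge2$ and scale-invariant Gaussian potentials, concentration of matter in points appears in the heuristic and numerical work of Vergassola et al. (1994) and Valageas and Bernardeau (2011). We know of no earlier proof of it. Singularity of $\mu$ would not be enough, since walls and filaments must also be excluded.

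## 2. Quadratic growth

We first fix the notation. Put

$$u_x(t):=S(x)-x(t)+a(t),\qquad T(x):=\{t\in T;\ u_x(t)=0\}.$$

We use Danskin's formula $S'(x;y)=\max_{T(x)}y$, or equivalently $\partial s(\xi)=\operatorname{conv}y(T(x+\xi\cdot y))$.

Throughout, $X$ is a centered Gaussian process on $T$ with continuous paths, and $\gamma$ is its law on $C(T)$. Its Cameron–Martin space is $(H,\|\cdot\|)$. The functions $K_t:=\mathbb E[X(t)X(\cdot)]$ satisfy $h(t)=\langle h,K_t\rangle$ for $h\in H$. The canonical pseudometric is

$$\rho(t,t'):=\|K_t-K_{t'}\|=(\mathbb E|X(t)-X(t')|^2)^{1/2}.$$

With $\sigma:=\max_t\|K_t\|$, we have $\|h\|_\infty\le\sigma\|h\|$. The Cameron–Martin formula, see Bogachev (1998), states that

$$\gamma(B+h)=\int_B\exp\big(-\hat h(x)-\tfrac12\|h\|^2\big)\,d\gamma(x)\qquad(h\in H).\tag{2.1}$$

Here $\hat h$ is the measurable linear functional associated with $h$, and $\hat K_t(x)=x(t)$. In particular, translations by $H$ preserve null sets, and

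$$\gamma(B+h)+\gamma(B-h)\ge2e^{-\|h\|^2/2}\gamma(B).\tag{2.2}$$

The following tool quantifies the known uniqueness of a Gaussian maximizer; see Kim and Pollard (1990), and Ota (2026) for bounds on near-maximizers. Its proof adapts the sliding-paraboloid argument of elliptic theory, for which see Caffarelli and Cabré (1995).

**THEOREM 2.1.** *For $\eta>0$, let $G_\eta$ be the closed set of $x\in C(T)$ for which some $\tau\in T(x)$ satisfies*

$$u_x(t)\ge\eta\,\rho(t,\tau)^2\quad\text{for all }t\in T.\tag{2.3}$$

*Then $\gamma(G_\eta)\ge\exp(-2\eta\,\mathbb E\max_TX-2\eta^2\sigma^2)$. Hence $G:=\bigcup_{\eta>0}G_\eta$ has measure one.*

PROOF. Let $F\subset T$ be finite. Partition $C(T)$ into Borel sets $B_\tau$, $\tau\in F$, so that for $x\in B_\tau$ the point $\tau$ maximizes $x(t)-a(t)+\eta\|K_t\|^2$ over $F$. For $x\in B_\tau$ and $x':=x+2\eta K_\tau$, we have

$$(x'-a)(t)=\{x(t)-a(t)+\eta\|K_t\|^2\}-\eta\rho(t,\tau)^2+\eta\|K_\tau\|^2.$$

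Therefore

$$(x'-a)(\tau)-(x'-a)(t)\ge\eta\rho(t,\tau)^2\quad\text{for all }t\in F.\tag{2.4}$$

The sets $B_\tau+2\eta K_\tau$ are disjoint. Indeed, if $x'$ lies in those with indices $\tau$ and $\tau'$, then (2.4) gives $K_\tau=K_{\tau'}$, and so $B_\tau$ meets $B_{\tau'}$. By (2.1) and Jensen's inequality, their union has measure

$$\sum_{\tau\in F}\int_{B_\tau}e^{-2\eta x(\tau)-2\eta^2\|K_\tau\|^2}d\gamma\ \ge\ \exp(-2\eta\,\mathbb E\max_TX-2\eta^2\sigma^2).$$

Now take increasing finite sets $F_n$ with dense union. The set of $x'$ that satisfy (2.4), with $F=F_n$ and some $\tau_n\in F_n$, for infinitely many $n$ obeys the same lower bound. For such $x'$, any cluster point of these $\tau_n$ is a maximizer satisfying (2.3). ∎

**COROLLARY 2.2.** *For $x\in G$, the function $y\mapsto\overline S''(x;y)$ is continuous on $H$.*

PROOF. Let $x\in G_\eta$ and $y\in H$. Since $|y(t)-y(\tau)|\le\|y\|\rho(t,\tau)$, we get $S'(x;y)=y(\tau)$ and

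$$0\le S(x+\varepsilon y)-S(x)-\varepsilon y(\tau)\le\max_{r\ge0}(\varepsilon\|y\|r-\eta r^2)=\frac{\varepsilon^2\|y\|^2}{4\eta}.$$

Thus $\overline S''(x;\cdot)$ is locally bounded. It is convex, being an upper limit of convex functions, and so it is continuous. ∎

## 3. Unrectifiable index sets

We call $T$ *purely unrectifiable* if every Lipschitz map from a subset of $R$ into $\{K_t;\ t\in T\}\subset H$ has an image of one-dimensional Hausdorff measure zero.

**THEOREM 3.1.** *Let $T$ be purely unrectifiable and let $a\in C(T)$.*

*(i) Almost surely, $\overline S''(X;y)=0$ for all $y\in H$.*

*(ii) For each $y\in H$, the second derivative of $\xi\mapsto S(X+\xi y)$ is almost surely a purely atomic measure.*

PROOF. Fix $y\in H$, and put $A_\eta:=\{\xi\in R;\ x+\xi y\in G_\eta\}$. By Theorem 2.1 and Fubini's theorem, for almost every $x$ these sets cover almost all of $R$. For $\xi\in A_\eta$, let $\tau(\xi)$ be the point given by (2.3). Adding the growth inequalities at $\xi,\xi'\in A_\eta$, we obtain

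$$2\eta\rho(\tau(\xi),\tau(\xi'))^2\le(\xi-\xi')\{y(\tau(\xi))-y(\tau(\xi'))\}\le|\xi-\xi'|\,\|y\|\,\rho(\tau(\xi),\tau(\xi')).$$

So $\xi\mapsto K_{\tau(\xi)}$ is Lipschitz on $A_\eta$, and its image has length zero. Hence $s'(\xi)=\langle y,K_{\tau(\xi)}\rangle$ is Lipschitz on $A_\eta$ and has a null image. The area formula gives, for almost every $x$,

$$s''(\xi)=0\quad\text{for almost every }\xi.\tag{3.1}$$

By Fubini's theorem, there is a $\xi$ with $\overline S''(X+\xi y;y)=0$ almost surely. By (2.1), the same holds for $\xi=0$. Letting $y$ run through a countable dense subset of $H$ and using Corollary 2.2, we get (i).

For (ii), let $\tilde s$ be the function (1.3) for the obstacle $a+y^2/2$. By (3.1), almost surely $\tilde s''=0$ almost everywhere. Let $D$ be the set where $s$ is differentiable. For $\xi\in D$ and $q:=s'(\xi)$, every maximizer $t$ of $x-a+\xi y$ has $y(t)=q$. Subtracting $(y-q)^2/2$ therefore leaves the maximizers unchanged, which shows that

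$$\tilde s'(\xi+s'(\xi))=s'(\xi).$$

Since $s'$ is nondecreasing, $\tilde s'$ is 1-Lipschitz on $V:=\{\xi+s'(\xi);\ \xi\in D\}$. Its derivative vanishes almost everywhere, so $\mu(D)=|s'(D)|=|\tilde s'(V)|=0$. The complement of $D$ is countable. ∎

**COROLLARY 3.2.** *The conclusions of Theorem 3.1 hold if $\rho^\alpha$ satisfies the triangle inequality for some $\alpha>1$. This includes fractional Brownian fields of every index. It also includes every continuous process $X(t)=W(A_t)$ obtained by evaluating a white noise on sets, such as the Brownian sheet.*

PROOF. Let $g:A\to\{K_t\}$ be $L$-Lipschitz. We may take $A$ closed and extend $g$ to a Lipschitz curve in $H$. Fix $n$ and a density point $\xi$ of $A$. Every $\xi'\in A$ close to $\xi$ is joined to $\xi$ by $n$ steps in $A$ of length at most $2|\xi'-\xi|/n$. Hence

$$\|g(\xi')-g(\xi)\|\le2Ln^{1/\alpha-1}|\xi'-\xi|.$$

Thus $g'=0$ almost everywhere on $A$, and $g(A)$ has length zero. In the examples, either $\rho=|t-t'|^\beta$ with $0<\beta<1$, or $\rho^2$ is the measure of $A_t\triangle A_{t'}$. ∎

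## 4. Infinite curvature at the maximizer

Section 3 does not cover a nonconstant $C^1$ field on a domain. For such fields we need a condition of second order. Let $\pi:T\to R^N$ be continuous. We call $F\in C(T)$ *steep* if there is $\zeta\in R^N$ such that, for every $\Lambda>0$,

$$\max_TF-F(t)\ge\Lambda|\pi(t)-\zeta|^2\tag{4.1}$$

holds whenever the left-hand side is sufficiently small. The steep functions form a Borel set. We make two assumptions.

**(A)** There is $c>0$ with $\rho(t,t')\ge c|\pi(t)-\pi(t')|$ for all $t,t'\in T$.

**(B)** There is $C>0$ with the following property. For each $\varepsilon>0$ there is $r_\varepsilon>0$ such that every $z\in\pi(T)$ admits $b_z\in H$ with $\|b_z\|\le\varepsilon$ and

$$|b_z(t)|\le C|\pi(t)-z|^2\ \text{ for all }t,\qquad b_z(t)\ge|\pi(t)-z|^2\ \text{ if }|\pi(t)-z|\le r_\varepsilon.$$

Condition (B) says that the curvature at a prescribed point can be changed by a fixed amount at arbitrarily small cost in $H$. The proof below shows that a finite curvature at the maximizer would then contradict Lusin's theorem. The use of two opposite shifts, as in (2.2), is familiar from Mermin–Wagner arguments; see Pfister (1981).

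**THEOREM 4.1.** *Assume (A) and (B), and let $a\in C(T)$. Then $X-a$ is almost surely steep.*

PROOF. For $x\in G$, condition (A) shows that $\pi$ takes a single value $\zeta(x)$ on $T(x)$, and that for some $\eta>0$

$$u_x(t)\ge\eta|\pi(t)-\zeta(x)|^2\quad\text{for all }t.\tag{4.2}$$

The map $\zeta$ is continuous on $G$. With $\inf\emptyset=\infty$, define Borel functions on $G$ by

$$\kappa_{r',r}(x):=\inf\Big\{\frac{u_x(t)}{|\pi(t)-\zeta(x)|^2};\ r'<|\pi(t)-\zeta(x)|<r\Big\},\qquad\kappa:=\lim_{r\to0}\lim_{r'\to0}\kappa_{r',r}.$$

Both limits are monotone. In view of (4.2), it suffices to prove that $\kappa=\infty$ almost surely. So fix $\eta,\Lambda>0$, and let $B_0$ be the set of $x\in G$ that satisfy (4.2) and $\kappa(x)\le\Lambda$. We show that $\gamma(B_0)=0$.

*Step 1: choice of scales.* Put $\delta:=\min\{1/4,\eta/(16C)\}$ and $f:=\min\{\kappa,\Lambda+1\}$. Let $\omega>0$. By Lusin's theorem, $f$ is continuous on a compact set $L_0\subset G$ with $\gamma(L_0^c)<\omega$. Choose $\varepsilon\in(0,1]$ so that

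$$|f(x)-f(x')|<\delta\quad\text{if }x,x'\in L_0\text{ and }\|x-x'\|_\infty\le\sigma\varepsilon.\tag{4.3}$$

Write

$$f_1:=\min\{\kappa_{r',r},\Lambda+1\},\qquad f_2:=\min\{\kappa_{r'/2,\,2r},\Lambda+1\}.$$

Choose first $r\le r_\varepsilon/2$ and then $r'\in(0,r)$ so small that

$$L:=\{x\in L_0;\ |f_1(x)-f(x)|<\delta,\ |f_2(x)-f(x)|<\delta\}$$

satisfies $\gamma(L^c)<2\omega$.

Let $\ell>0$, to be chosen in Step 3, and let $\{z_i\}_{i\ge1}$ be a maximal $\ell$-separated subset of $\pi(T)$. Partition $B_0\cap L$ into Borel sets $B_i$, $i\ge1$, on which $|\zeta(x)-z_i|\le\ell$. Put $h_i:=4\delta b_{z_i}$. Then $\|h_i\|\le\varepsilon$ and $|h_i(t)|\le\frac\eta4|\pi(t)-z_i|^2$.

*Step 2: the shifts move the maximizer by $O(\ell)$.* Let $x\in B_i$, $x'=x\pm h_i$, $\tau\in T(x)$ and $t\in T(x')$. Put $D:=|\pi(t)-\zeta(x)|$. Then

$$\eta D^2\le u_x(t)\le|h_i(t)|+|h_i(\tau)|\le\tfrac\eta2(D^2+\ell^2)+\tfrac\eta4\ell^2.$$

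So $D\le2\ell$. Consequently,

$$|\pi(t)-z_i|\le3\ell\ \text{ for all }t\in T(x'),\qquad|S(x')-S(x)|\le3\eta\ell^2.\tag{4.4}$$

A ball of radius $3\ell$ contains at most $7^N$ of the points $z_i$. Thus each element of $C(T)$ lies in at most $7^N$ of the sets $B_i+h_i$, and in at most $7^N$ of the sets $B_i-h_i$.

*Step 3: for small $\ell$, the shifted sets miss $L$.* Suppose that $x\in B_i$ and $x'=x\pm h_i\in L$. Name the two functions $x_-$ and $x_+$ so that $x_+=x_-+h_i$. By (4.3), the values of $f_1$ and $f_2$ at $x_\pm$ are less than $\Lambda+2\delta$, so the truncations are inactive. Moreover,

$$|f_2(x_+)-f_1(x_-)|<3\delta.\tag{4.5}$$

Choose $t$ such that $D:=|\pi(t)-\zeta(x_-)|$ lies in $(r',r)$ and $u_{x_-}(t)\le(f_1(x_-)+\delta/2)D^2$. Assume that $12\ell<r'$. By (4.4), the distance $|\pi(t)-\zeta(x_+)|$ differs from $D$ by at most $6\ell$, so it lies in $(r'/2,2r)$. Also $D-3\ell\le|\pi(t)-z_i|\le r_\varepsilon$. Since

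$$u_{x_+}=u_{x_-}-h_i+S(x_+)-S(x_-),$$

we obtain

$$f_2(x_+)\le\frac{(f_1(x_-)+\delta/2)D^2-4\delta(D-3\ell)^2+3\eta\ell^2}{(D-6\ell)^2}\le f_1(x_-)-\frac72\delta+C'\frac\ell{r'},$$

where $C'$ depends only on $\Lambda$ and $\eta$. We now fix $\ell$ so that also $C'\ell/r'\le\delta/2$. This contradicts (4.5).

*Step 4: conclusion.* By (2.2) and Steps 2 and 3,

$$2e^{-1/2}(\gamma(B_0)-2\omega)\le\sum_{i\ge1}\{\gamma(B_i+h_i)+\gamma(B_i-h_i)\}\le2\cdot7^N\gamma(L^c)\le4\cdot7^N\omega.$$

Letting $\omega\to0$ gives $\gamma(B_0)=0$. ∎

## 5. Purely atomic Monge–Ampère measures

From now on, unless otherwise stated, $X$ is a continuous centered Gaussian field on $R^d$ with

$$\mathbb E[X(t)X(t')]=\int e^{\mathrm i\lambda\cdot(t-t')}d\nu(\lambda).$$

The measure $\nu$ is finite, invariant under the orthogonal group, and not concentrated at the origin. The set $T\subset R^d$ is compact. If $\varphi\in L^2(\nu)$ and $\varphi(-\lambda)=\overline{\varphi(\lambda)}$, then

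$$h(t)=\int\varphi(\lambda)e^{\mathrm i\lambda\cdot t}d\nu(\lambda)\tag{5.1}$$

restricts to an element of $H$ with $\|h\|\le\|\varphi\|_{L^2(\nu)}$. Fix a sphere of radius $r_0>0$ in the support of $\nu$, and let $\nu_0$ be the restriction of $\nu$ to $\{|\lambda|<2r_0\}$.

**LEMMA 5.1.** *Let $t_1,\dots,t_m\in R^d$ be distinct, where $m=1$ or $d\ge2$. If*

$$\sum_j(\alpha_j+\beta_j\cdot\lambda)e^{\mathrm i\lambda\cdot t_j}=0\quad\nu_0\text{-almost everywhere},$$

*then all the complex coefficients $\alpha_j,\beta_j$ vanish.*

PROOF. The sum vanishes on the sphere $|\lambda|=r_0$, which settles the case $m=1$. Let $d\ge2$. Discard the zero terms and suppose that some remain. Choose a unit vector $e$ such that $e\cdot t_j$ is largest at exactly one remaining index, say $j=1$. Let $e'$ be any unit vector orthogonal to $e$.

By analytic continuation from a great circle, the sum vanishes at

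$$\lambda(v)=r_0(e'\cosh v-\mathrm ie\sinh v),\qquad v\in R.$$

Since $|e^{\mathrm i\lambda(v)\cdot t_j}|=\exp(r_0\,e\cdot t_j\sinh v)$, the function $\alpha_1+\beta_1\cdot\lambda(v)$ decays faster than every exponential as $v\to+\infty$. It is a linear combination of $1,e^v,e^{-v}$, so it vanishes identically. Hence $\alpha_1=\beta_1\cdot e=\beta_1\cdot e'=0$. As $e'$ was arbitrary, the first term is zero, a contradiction. ∎

To treat walls and filaments, we apply Theorem 4.1 to several contact points at once. Let $W_m$ be the set of

$$p=(w_1,\dots,w_m;t_1,\dots,t_m)$$

with $w_j>0$, $\sum w_j=1$ and distinct $t_j\in T$. Put

$$Z(p):=\sum_jw_jX(t_j),\qquad\pi(p):=(t_1,\dots,t_m)\in R^{md}.$$

**LEMMA 5.2.** *Assume (1.5), and let $m=1$ or $d\ge2$. Every point of $W_m$ has a compact neighborhood $P$ in $W_m$ on which $Z$ and $\pi$ satisfy (A) and (B).*

PROOF. The map $\Phi(p):=\sum_jw_je^{\mathrm i\lambda\cdot t_j}$ is smooth from $R^{m+md}$ to $L^2(\nu_0)$. By Lemma 5.1, its differential is injective at each point of $W_m$. So $\Phi$ is bi-Lipschitz on a small compact neighborhood $P$. The canonical distance of $Z$ is at least $\|\Phi(p)-\Phi(p')\|_{L^2(\nu_0)}$, which gives (A). On $P$, the weights have a lower bound $w_*>0$, and the points $t_j$ are uniformly separated.

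For (B), use (1.5) to choose bounded shells $\Sigma_n=\{n<|\lambda|\le R_n\}$ with $M_n:=\int_{\Sigma_n}|\lambda|^4d\nu\ge n$. Put

$$g_n(t):=-\frac1{M_n}\int_{\Sigma_n}|\lambda|^2\cos(\lambda\cdot t)\,d\nu(\lambda).$$

By (5.1), each translate of $g_n$ has norm at most $n^{-1/2}$ in $H$. Differentiating and using isotropy, we get

$$|g_n|\le n^{-2},\qquad|\nabla g_n|\le n^{-1},\qquad|\nabla^2g_n|\le1,\qquad\nabla^2g_n(0)=I/d.\tag{5.2}$$

Furthermore, $\nabla^2g_n(t)$ is an average, over radii $r>n$, of the matrices $J(rt)$, where

$$J(v):=\int_{S^{d-1}}e\otimes e\,\cos(e\cdot v)\,de$$

and $de$ is normalized surface measure. For $d\ge2$, the Riemann–Lebesgue lemma gives $J(v)\to0$ as $|v|\to\infty$. In that case $\nabla^2g_n\to0$ uniformly outside each neighborhood of the origin.

Let $z=(z_1,\dots,z_m)\in\pi(P)$. Consider the functions (5.1) with $\varphi$ supported in $\{|\lambda|<2r_0\}$. By Lemma 5.1, their values and gradients at $z_1,\dots,z_m$ are linearly independent functionals of $\varphi$. The Gram matrix is continuous in $z$, so its inverse is bounded on $\pi(P)$. Hence there is such a function $e_{n,z}$ for which

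$$\psi:=\sum_jg_n(\cdot-z_j)-e_{n,z}$$

vanishes together with its gradient at every $z_j$. By (5.2), we can choose $e_{n,z}$ with norm $O(1/n)$ both in $H$ and in $C^3(R^d)$, uniformly in $z$.

It follows that, uniformly in $z$,

$$\|\psi\|\to0,\qquad\nabla^2\psi(z_j)\to I/d,\qquad|\nabla^2\psi|\le m+1\ \text{ for large }n.$$

For fixed $n$, the third derivatives of $\psi$ are bounded uniformly in $z$. Thus, for each large $n$, there is $r_n>0$ independent of $z$ such that, for every $j$,

$$|\psi(t)|\le(m+1)|t-z_j|^2\ \text{ for all }t,\qquad\psi(t)\ge\frac{|t-z_j|^2}{4d}\ \text{ if }|t-z_j|\le r_n.$$

The function $b_z(p):=(4d/w_*)\sum_jw_j\psi(t_j)$ belongs to the Cameron–Martin space of $Z$, with norm at most $(4d/w_*)\|\psi\|$. It satisfies (B) when $n$ is large. ∎

**THEOREM 5.3.** *Let $X$ be a continuous, stationary, isotropic centered Gaussian field on $R^d$ satisfying (1.5). Let $T\subset R^d$ be compact and let $a\in C(T)$.*

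*(i) Almost surely, $\overline S''(X;y)=0$ for all Lipschitz $y:T\to R$.*

*(ii) Let $y:T\to R^k$ be Lipschitz, where $k=1$ or $d\ge2$. Almost surely, the Monge–Ampère measure $\mu$ of $\xi\mapsto S(X+\xi\cdot y)$ is purely atomic.*

*(iii) If $d\ge2$ in (ii), then almost surely $T(X+\xi\cdot y)$ has exactly $k+1$ points for every atom $\xi$. Thus countably many simplices $\partial s(\xi)$ tile $\operatorname{conv}y(T)$ up to a null set.*

PROOF. (i) By Lemma 5.2 with $m=1$ and Theorem 4.1, $T$ is covered by finitely many compact sets $T_l$ on each of which $X-a$ is almost surely steep, with $\pi(t)=t$. Let $\tau_l$ be the maximizer on $T_l$, and let $y$ have Lipschitz constant $L$. For every $\Lambda$, (4.1) gives, for small $\varepsilon>0$,

$$0\le\max_{T_l}(X-a+\varepsilon y)-(X-a+\varepsilon y)(\tau_l)\le\frac{L^2\varepsilon^2}{4\Lambda}.$$

So $S(X+\varepsilon y)$ differs by $o(\varepsilon^2)$ from a maximum of finitely many affine functions of $\varepsilon$. This proves (i).

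(ii) Cover $W_1,\dots,W_k$ by countably many sets $P$ as in Lemma 5.2. For $p\in P$ and $v\in R^k$, put

$$Y(p):=\sum_jw_jy(t_j),\qquad F_v(p):=\sum_jw_j(X-a)(t_j)+v\cdot Y(p)-\tfrac12|Y(p)|^2.$$

The function $F_v$ is $Z$ minus a deterministic obstacle. By Theorem 4.1 and Fubini's theorem, almost surely $F_v$ is steep on every $P$ for almost every $v$. Fix a sample path with this property.

We use Minty's parametrization of $\partial s$; see Alberti and Ambrosio (1999). Each $v\in R^k$ has a unique decomposition

$$v=\xi(v)+q(v),\qquad q(v)\in\partial s(\xi(v)),$$

and both $\xi(\cdot)$ and $q(\cdot)$ are 1-Lipschitz. Let $V_P$ be the closed set of $v$ for which some $p\in P$ satisfies

$$Y(p)=q(v),\qquad t_1,\dots,t_m\in T(X+\xi(v)\cdot y).\tag{5.3}$$

Such a $p$ maximizes $F_v$ on $P$. Indeed, up to a constant, $F_v$ equals

$$\sum_jw_j\big(X-a+\xi(v)\cdot y\big)(t_j)-\tfrac12|Y(p)-q(v)|^2,$$

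and (5.3) makes both terms maximal.

We claim that $q(V_P)$ is a null set. Almost every $v\in V_P$ is a density point of $V_P$ at which $q$ is differentiable and $F_v$ is steep. Fix such a $v$. Let $v'\in V_P$, and let $p,p'$ satisfy (5.3) for $v,v'$. From $F_{v'}(p')\ge F_{v'}(p)$ we get

$$F_v(p)-F_v(p')\le(v'-v)\cdot(q(v')-q(v))\le|v'-v|^2.$$

Steepness now gives $|t_j'-t_j|=o(|v'-v|)$ for all $j$ as $v'\to v$. Since $y$ is Lipschitz,

$$q(v')-q(v)=\sum_j(w_j'-w_j)\,y(t_j)+o(|v'-v|).$$

The sum lies in the span of the vectors $y(t_j)-y(t_1)$, whose dimension is at most $m-1<k$. As $v$ is a density point, the range of $Dq(v)$ lies in that span. Hence $\det Dq=0$ almost everywhere on $V_P$, and the area formula proves the claim.

Let $D$ be the set of $\xi$ for which $\partial s(\xi)$ has dimension less than $k$. By Carathéodory's theorem, every $q\in\partial s(\xi)$ with $\xi\in D$ is a convex combination of the values of $y$ at no more than $k$ maximizers. So $\xi+q\in V_P$ for some $P$. Therefore

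$$\mu(D)\le\sum_P|q(V_P)|=0.$$

Each point outside $D$ is an atom of the finite measure $\mu$. This proves (ii).

(iii) For rational $q\in\operatorname{conv}y(T)$, let $\mathcal M_q$ be the weakly compact set of probability measures $\chi$ on $T$ with $\int y\,d\chi=q$. Apply Theorem 2.1 to the process $\int X\,d\chi$ on $\mathcal M_q$, with obstacle $\int a\,d\chi$. By Lemma 5.1, distinct finitely supported measures have positive canonical distance. So almost surely, for all these $q$, at most one finitely supported measure is a maximizer.

Let $\xi$ be an atom, put $E:=T(X+\xi\cdot y)$, and take a rational $q$ interior to $\operatorname{conv}y(E)$. Every $\chi\in\mathcal M_q$ supported in $E$ is a maximizer. Because $q$ is interior, each point of $E$ is charged by some finitely supported such $\chi$. By uniqueness, $E$ is finite and is the support of $\chi$. An affine dependence among the $y(t)$, $t\in E$, would allow us to vary the weights. Hence $E$ has exactly $k+1$ points. ∎

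Since the obstacle is arbitrary, the theorem remains true when an independent continuous field is added to $X$. This gives a version without stationarity, in which $k$ is unrestricted.

**COROLLARY 5.4.** *Let $X$ be any continuous centered Gaussian process on a compact set $T\subset R^d$. Suppose that $H$ contains the restrictions to $T$ of the Sobolev space $W^{2+d/2,\,2}(R^d)$. Then all three conclusions of Theorem 5.3 hold, for every $d\ge1$ and $k\ge1$.*

PROOF. Let $X_0$ be the stationary field with spectral density $(1+|\lambda|^2)^{-2-d/2}$. It is continuous, satisfies (1.5), and has the stated Sobolev space as its Cameron–Martin space. By the closed graph theorem, the covariance of $X$ dominates that of $cX_0$ on $T$ for some $c>0$. So $X$ has the law of $cX_0+X'$, where $X'$ is an independent continuous Gaussian process; see Bogachev (1998, Section 3.3). Condition on $X'$ and apply Theorem 5.3 with the obstacle $a-X'$.

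If $d=1$, then $X_0$ is, up to a constant factor, the restriction to a line of the planar field with spectral density $(1+|\lambda|^2)^{-3}$. We may thus regard $T$ as a subset of $R^2$. ∎

## 6. Envelope

On the other side of the threshold, the envelope appears already in affine directions.

**THEOREM 6.1.** *Let $X$ be a continuous, stationary, isotropic centered Gaussian field on $R^d$ with $0<\int|\lambda|^4d\nu<\infty$. Let $T\subset R^d$ be compact, and let $a\in C(T)$ be of class $C^2$ in the interior of $T$. Almost surely, if $T(X)$ lies in the interior of $T$, then $\overline S''(X;y)>0$ for every nonconstant affine function $y$.*

PROOF. The second derivatives of $X$ in mean square are stationary Gaussian fields of finite variance. Hence almost surely $X\in W^{2,p}_{\rm loc}$ for every finite $p$. Fix $p>d$, so that $X$ is of class $C^1$. We use the fact that a continuous map of class $W^{1,p}_{\rm loc}$ from an open subset of $R^d$ to $R^d$ is differentiable almost everywhere and maps null sets to null sets; see Evans and Gariepy (1992) and Marcus and Mizel (1973). Let $\mathcal N$ be the null set where $\nabla X$ is not differentiable.

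By Lemma 5.1 with $m=1$, each interior point of $T$ has an open neighborhood $U\subset T$ and smooth functions $h=(h_1,\dots,h_d)\in H^d$ with $Dh$ invertible on $U$. A point $t\in U$ is critical for $X+\xi\cdot h-a$ exactly when

$$\xi=\Xi(t):=-(Dh(t)^T)^{-1}\nabla(X-a)(t).$$

The set $\Xi(\mathcal N\cap U)$ is null. So for almost every $\xi$, the gradient of $X+\xi\cdot h-a$ is differentiable at all its zeros in $U$. The exceptional event is a projection of a Borel set, hence universally measurable. By Fubini's theorem and (2.1), the same property holds almost surely for $\xi=0$. Countably many sets $U$ cover the interior of $T$.

Now suppose that $T(X)$ is interior, and choose $\tau\in T(X)$ with $y(\tau)=S'(X;y)$. By what we have shown, $u_X(t)\le C|t-\tau|^2$ near $\tau$ for some $C>0$. Taking $t=\tau+\varepsilon\nabla y/(2C)$ in (1.1), we get

$$S(X+\varepsilon y)-S(X)-\varepsilon S'(X;y)\ge\frac{\varepsilon^2|\nabla y|^2}{4C}$$

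for small $\varepsilon>0$. ∎

If $a$ attains its minimum only in the interior of $T$, then $T(X)$ is interior with positive probability, because $0$ belongs to the support of $\gamma$. So (1.5) is necessary for Theorem 5.3 to hold for all obstacles. The spectral densities $(1+|\lambda|^2)^{-\beta}$ with $\beta>2+d/2$ show that the Sobolev exponent in Corollary 5.4 cannot be increased.

Finally, we return to the example in the introduction.

**COROLLARY 6.2.** *Let $X$ be a continuous, stationary, isotropic centered Gaussian field on $R^d$. Fix $\theta>0$, and let $\mu_\theta$ be the Monge–Ampère measure of (1.4).*

*(i) Assume (1.5). Let $\Psi=X+X'$, where $X'$ is an independent continuous field, possibly zero, with $X'(t)=o(|t|^2)$ at infinity. Then $\mu_\theta$ is almost surely purely atomic. The sets $\partial s_\theta(\xi)$ at its atoms are simplices that tile $R^d$ up to a null set.*

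*(ii) If (1.5) fails and $\Psi=X$, then almost surely the absolutely continuous part of $\mu_\theta$ has a positive density almost everywhere.*

PROOF. By stationarity and the Borel–Cantelli lemma, $X(t)=o(|t|^2)$ almost surely. Hence, on each bounded set of $\xi$, the maximum in (1.4) may be restricted to a ball of sufficiently large integer radius. Also $s_\theta$ is superlinear, so its subdifferentials cover $R^d$.

For (i), condition on $X'$ and apply Theorem 5.3 to $\theta X$ on each of these balls, with $y(t)=t$ and $a(t)=|t|^2/2-\theta X'(t)$. When $d=1$, the subdifferentials at the atoms are intervals in any case.

For (ii), every maximizer $\tau$ satisfies $\xi=\tau-\theta\nabla X(\tau)$. As in the preceding proof, for almost every $\xi$ the gradient $\nabla X$ is differentiable at $\tau$. For such $\xi$ there is $c>0$ with

$$s_\theta(\xi+e)\ge s_\theta(\xi)+e\cdot\tau+c|e|^2\quad\text{for all small }e.$$

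So the Alexandrov Hessian of $s_\theta$ is positive definite almost everywhere. Its determinant is the density of the absolutely continuous part of $\mu_\theta$; see McCann (1997). ∎

Part (i) covers the scale-invariant potentials with spectral density $|\lambda|^{-d-2\alpha}$, $0<\alpha<2$, in every dimension: take for $X$ the contribution of the frequencies $|\lambda|>1$. For these potentials, at each fixed time, walls and filaments carry no mass apart from the atoms on them.

We have treated only the one-sided constraint, and not a general constraint $f(x(t),t)\le0$. For anisotropic fields, Theorems 3.1 and 4.1 and Corollary 5.4 give sufficient conditions, but we have not obtained an exact criterion.
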